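# On the Worst-Case Uncertainty of Feedback-Free Source Monitoring over ALOHA Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver tracks two-state Markov sources over slotted ALOHA without feedback, knowing for each source only the last delivered value and its age. We ask how small its uncertainty can be kept at *every* age. All nodes run the same stationary policy, and their number tends to infinity while the network sees $G$ source transitions per slot. For symmetric sources, the answer depends sharply on the memory of the transmitter. Under the usual i.i.d. approximation of the interference, every policy based on the last two source values reaches a full bit of uncertainty. Under the same approximation, the optimal worst-case error probability of irreducible finite-state policies is asymptotic to $\sqrt G$ as $G\to0$, however many states are allowed. With an unbounded timer and $G\le1/20$, a backoff policy keeps the error probability below $400\,e^{-(\ln2)^2/G}$ after silences of any length. This last result also holds on the exact collision channel, and is optimal up to a constant factor. Under the approximation, the exponential gap between finite and unbounded memory persists for asymmetric sources.

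## I. Introduction

In many Internet of things (IoT) systems, sensors report to a common receiver through random access and get no acknowledgments. The application must then act on the last value it obtained. A long silence is ambiguous: the source may not have moved, or its updates may have collided.

Recent research measures this ambiguity by the entropy of the source given the observations, for scheduled access [3] and for ALOHA [1], [2], [4]. Closest to our work is Munari [1], who derives the uncertainty of a receiver that holds the last value and knows its age. The average uncertainty is there minimized numerically over policies driven by the last two source values, and reporting only state changes emerges as the best choice for symmetric sources. Estimators that abandon the held value as it ages are studied in [5]. Retransmission and backoff without feedback are analyzed for the average age of information in [6], [7]. These works optimize averages, and in the examples of [1], [2] a long silence brings the uncertainty back to the stationary entropy of the source.

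In this work, we keep the receiver of [1], allow any stationary causal policy, and study the largest uncertainty over all ages. To our knowledge, this quantity has not been optimized before. In the many-node limit of the channel model of [1], we show that the policies considered there do no better on it than never transmitting. For symmetric sources at low load, irreducible finite-state policies obey a sharp square-root law. With unbounded memory, the return to the stationary entropy can be avoided altogether: the held value stays correct, except with exponentially small probability, however old it is. For symmetric sources, we prove this and a matching lower bound without approximating the interference.

Several ingredients are borrowed. Packet repetition goes back to diversity ALOHA [8], and the constant $(\ln2)^2$ comes from the optimization familiar from Bloom filters [9]. Growing transmission intervals that restart upon a change are used in Trickle [10]. Lemma 2 is a convolution inequality of the kind known for subexponential sequences [11]. The gap between finite and unbounded memory recalls [12], although here the memory belongs to the transmitter.

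*Notation:* Vectors and matrices are in boldface, $H_b$ is the binary entropy function, and $\psi(G):=e^{-(\ln2)^2/G}$.

## II. System Model

Each of $m$ nodes observes an independent stationary Markov chain on $\{0,1\}$. In each slot, the chain moves from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$, where $0<\beta\le\alpha\le1/2$. We set $\eta=\alpha/\beta$, $\pi_0=\beta/(\alpha+\beta)$, $\pi_1=1-\pi_0$ and $\theta=\alpha/(1-\alpha)$. The mean number of transitions per slot in the network is
$$G=m(\pi_0\alpha+\pi_1\beta)=2m\pi_1\beta .$$
For symmetric sources ($\eta=1$), $G=m\alpha$. We let $m\to\infty$ with $G$ and $\eta$ fixed. The symbol $o(1)$ always refers to this limit, whereas $O(\cdot)$ refers to a subsequent limit $G\to0$.

Let $X_n$ be the source of a reference node. We write $V_n=1$ if the node sends a packet, carrying $X_n$, in slot $n$, and $V_n=0$ otherwise. A *policy* is a stationary law for $(X_n,V_n)_{n\in\mathbb Z}$ that is causal: given $(X_k,V_k)_{k\le n}$, the value $X_{n+1}$ follows the transition law of the source. All nodes use the same policy, independently. Two subclasses are of interest.

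- A policy is *finite-state* if $(X_n,V_n)$ is a function of a stationary, irreducible, finite Markov chain $Z_n$, and $X_{n+1}$ depends on $Z_n$ only through $X_n$. The number of states may depend arbitrarily on $m$ and $G$.
- A policy is *one-step* if it transmits with probability $\lambda_{X_{n-1}X_n}$, using independent coins. These are the policies of [1]. They are finite-state, with $Z_n=(X_n,V_n)$ restricted to its support.

Let $\bar\lambda=\mathsf P(V_n=1)$, and let $J_n$ indicate that slot $n$ is *occupied* by some other node. A packet of the reference node is delivered if and only if $J_n=0$, which has probability
$$p_s=(1-\bar\lambda)^{m-1}=:1-q .$$
On the *exact channel*, $J$ is generated by the other $m-1$ nodes. On the *decoupled channel*, which is the approximation used in [1], $J$ is replaced by an i.i.d. sequence with mean $q$. In both cases $J$ is independent of $(X,V)$.

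The receiver knows the last delivered value $\hat X_n$ and its age $\Delta_n$, which is $0$ in a delivery slot. Its uncertainty is $\mathsf h(\delta,\hat x)=H(X_n\mid\Delta_n=\delta,\hat X_n=\hat x)$. We define the *peak error*
$$\varepsilon=\sup_{\delta,\hat x}\ \min_x\ \mathsf P(X_n=x\mid\Delta_n=\delta,\hat X_n=\hat x),$$
so that the peak uncertainty is $\sup\mathsf h=H_b(\varepsilon)$. The supremum runs over observations of positive probability, and "nothing was ever delivered" counts as an observation. Never transmitting thus gives $\varepsilon=\pi_0$.

**Remark.** *The peak uncertainty is the right endpoint of the distribution shown in [1, Fig. 4], and bounds from above the average $H(X_n\mid\Delta_n,\hat X_n)$ studied there. Likewise, $\varepsilon$ bounds the average error probability of the maximum a posteriori (MAP) decision.*

## III. Analysis

We begin with a lower bound that applies to all policies.

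**Proposition 1.** *On either channel, every policy satisfies*
$$\varepsilon\ge\pi_0(1-\bar\lambda/\beta).\tag{1}$$
*If $\eta=1$, then also $\varepsilon\ge\psi(G)/2-o(1)$, uniformly over policies.*

*Proof.* The source can be generated by redrawing its state from $(\pi_0,\pi_1)$ with probability $\alpha+\beta$ in each slot. Add the redraw times to the probability space by sampling them from their conditional law given $X$. Let $\tau\le0$ be the last redraw time up to slot $0$, and let $\mathcal H=(\tau,(X_k,V_k)_{k<\tau},J)$. By causality, $X_0$ is independent of $\mathcal H$.

For $y\in\{0,1\}$, sample a set $S_y$ from the conditional law of the node's transmission slots in $[\tau,0]$ given $\mathcal H$ and $X_0=y$, using fresh randomness. We may take the actual transmission set to be $S_{X_0}$. Then $X_0$ is independent of $(\mathcal H,S_0,S_1)$, and $S=S_0\cup S_1$ is independent of $J$. Causality also gives
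$$\pi_0\mathbb E|S_0|+\pi_1\mathbb E|S_1|=\sum_{j\ge0}\mathsf P(V_{-j}=1,\ \tau\le-j)=\sum_{j\ge0}\bar\lambda(1-\alpha-\beta)^j=\frac{\bar\lambda}{\alpha+\beta}.$$
Since $\pi_0\le\pi_1$, we get $\mathbb E|S|\le\bar\lambda/\beta$.

Let $E$ be the event that all slots of $S$ are occupied. On $E$, the observation at time $0$ is determined by $\mathcal H$, so any decision errs with conditional probability at least $\pi_0$. Hence $\varepsilon\ge\pi_0\mathsf P(E)$, and $\mathsf P(E)\ge\mathsf P(S=\emptyset)\ge1-\mathbb E|S|$ proves (1).

Now put $\mu=m-m^{2/3}$ and $L=\mu\bar\lambda$, where we may assume $\bar\lambda>0$. We claim that
$$\mathsf P(E\mid S)\ge(1-e^{-L})^{|S|}-m^{-1/3}.$$
On the decoupled channel this follows from $q\ge1-e^{-L}$. On the exact channel, consider a Poisson number $M$ of interferers, with mean $\mu$. The numbers of interferers showing each possible transmission pattern on $S$ are independent, and the occupation of a slot is an increasing event in these numbers. By Harris' inequality [13], increasing events of independent variables are positively correlated. All of $S$ is therefore occupied with probability at least $(1-e^{-L})^{|S|}$. These interferers can be taken among the true ones unless $M\ge m$, which has probability at most $m^{-1/3}$ by Chebyshev's inequality. This proves the claim.

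For $\eta=1$, Jensen's inequality and the bound $\ln x\,\ln(1-x)\le(\ln2)^2$ on $(0,1)$ give
$$\mathbb E\,(1-e^{-L})^{|S|}\ge(1-e^{-L})^{L/(\mu\alpha)}\ge e^{-(\ln2)^2/(\mu\alpha)}.$$
As $\mu\alpha\to G$, the second statement follows. ∎

For finite-state policies, a terminating Markov chain like the one in [1] reveals a much stronger obstruction. At some age the MAP decision must reverse, and a single silent slot can carry only limited evidence.

**Lemma 1.** *On the decoupled channel, let a finite-state policy have $\varepsilon<\pi_0$, and put $\rho=\varepsilon/(1-\varepsilon)$. Then*
$$\rho(\rho+\alpha)\ge(1-\alpha)\,q.\tag{2}$$
*For a one-step policy, $q$ may be replaced in (2) by $1-p_s\max\{\lambda_{00},\lambda_{11}\}$.*

*Proof.* Since $\varepsilon<\pi_0$, we have $\rho<1$ and deliveries occur, so $0<q<1$. Take the transition matrix of $Z_n$ and multiply by $q$ the columns of transmitting states. The resulting matrix $\mathbf A$ is irreducible, and
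$$W_{\hat x}(\delta,x):=\mathsf P(\Delta_n=\delta,\hat X_n=\hat x,X_n=x)=\mathbf v_{\hat x}^{\mathsf T}\mathbf A^\delta\mathbf e_x .$$
Here $\mathbf v_{\hat x}$ lists the probabilities of being in each state and delivering $\hat x$, and $\mathbf e_x$ indicates the states with source value $x$.

Call a pair $(\delta,\hat x)$ of positive probability *concordant* if $W_{\hat x}(\delta,1-\hat x)\le\rho W_{\hat x}(\delta,\hat x)$. Otherwise, by the definition of $\rho$, it satisfies $W_{\hat x}(\delta,\hat x)\le\rho W_{\hat x}(\delta,1-\hat x)$. Pairs with $\delta=0$ are concordant.

Suppose all pairs are concordant. If only one value $\hat x$ is ever sent, summing over $\delta$ gives $\mathsf P(X_n\ne\hat x)\le\varepsilon<\pi_0$, which is false. So $\mathbf v_0$ and $\mathbf v_1$ are both nonzero. Let $r$ be the spectral radius of $\mathbf A$. By the Perron–Frobenius theorem [14, Ch. 8], the Cesàro averages of $(\mathbf A/r)^\delta$ converge to $\mathbf a\mathbf b^{\mathsf T}$ for positive vectors $\mathbf a,\mathbf b$. Averaging the concordance inequalities gives both $\mathbf b^{\mathsf T}\mathbf e_1\le\rho\,\mathbf b^{\mathsf T}\mathbf e_0$ and $\mathbf b^{\mathsf T}\mathbf e_0\le\rho\,\mathbf b^{\mathsf T}\mathbf e_1$, contradicting $\rho<1$.

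Hence some concordant pair $(\delta,\hat x)$ is followed by a pair $(\delta+1,\hat x)$ that is not. From any state, the source stays put and nothing is delivered with probability at least $(1-\alpha)q$, while the source moves with probability at most $\alpha$. Therefore
$$(1-\alpha)q\,W_{\hat x}(\delta,\hat x)\le W_{\hat x}(\delta+1,\hat x)\le\rho W_{\hat x}(\delta+1,1-\hat x)\le\rho(\rho+\alpha)W_{\hat x}(\delta,\hat x).$$
For a one-step policy, the first inequality holds with $1-p_s\lambda_{\hat x\hat x}$ in place of $q$. ∎

**Proposition 2.** *On the decoupled channel, every one-step policy has $\varepsilon\ge\pi_0-o(1)$. For finite-state policies, every limit point $\varepsilon_\infty<\pi_0$ of the peak error satisfies*
$$\Big(\frac{\varepsilon_\infty}{1-\varepsilon_\infty}\Big)^2\ge1-\exp\Big(-\frac{G}{2\pi_1}\Big(1-\frac{\varepsilon_\infty}{\pi_0}\Big)\Big).\tag{3}$$
*In particular, $\liminf_m\varepsilon\ge\sqrt{G/(2\pi_1)}-O(G)$ for such policies.*

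*Proof.* A one-step policy has $\bar\lambda\ge\pi_0\lambda_{xx}/2$ for both $x$. Also $p_s\bar\lambda\le1/m$, since $m\bar\lambda(1-\bar\lambda)^{m-1}$ is a probability. Thus $p_s\lambda_{xx}\le2/(\pi_0m)$. By Lemma 1, either $\varepsilon\ge\pi_0$ or $\rho\ge1-o(1)$, and the first statement follows.

For (3), insert $\bar\lambda\ge\beta(1-\varepsilon/\pi_0)$ from (1) into $q\ge1-e^{-(m-1)\bar\lambda}$, and let $m\to\infty$ in (2). The last statement is trivial if $\varepsilon_\infty>\sqrt G$, and follows by expanding (3) otherwise. ∎

For symmetric sources this bound is sharp, including its leading constant. The following policy lets the odds of an unseen transition build up to $\sqrt G$, and then reverses the decision through one missing packet.

**Proposition 3.** *For $\eta=1$ on the decoupled channel, there are finite-state policies with $\limsup_m\varepsilon\le\sqrt G+O(G^{3/4})$.*

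*Proof.* Let $G$ be small, $R=\lceil G^{-1/4}/\alpha\rceil$ and $R'=\lceil G^{1/2}/\alpha\rceil<R$. In state $1$, the node counts modulo $R$ the slots since it entered the state, and transmits whenever the count is $0$. In state $0$, it transmits only in the slot of entry, and skips that packet if the count in the preceding slot was at least $R-R'$. The policy is finite-state, and
$$q\le m\bar\lambda\le m\alpha\sum_{i\ge0}(1-\alpha)^{iR}\le\frac{G}{1-\exp(-G^{-1/4})}.$$

Condition on a delivery of $\hat x$ in slot $0$. If $\hat x=1$, the count is then $0$. Let $(1-\alpha)^\delta u_x(\delta)$ be the probability that $X_\delta=x$ and nothing is delivered in slots $1,\dots,\delta$. Thus $u_x$ is a sum over source paths, with a factor $\theta$ per transition and $q$ per packet.

Staying in $0$ contributes no factor, so $u_0$ is nondecreasing. Consider the paths that end in $1$ and contain a transition. Splitting them at their last entry into $1$, their total weight is
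$$\sum_{t=1}^{\delta}u_0(t-1)\,\theta\,q^{1+\lfloor(\delta-t)/R\rfloor}\le y\,u_0(\delta),\qquad y:=\frac{\theta Rq}{1-q}.$$
There are three cases.

- If $\hat x=0$, then $u_1(\delta)\le y\,u_0(\delta)$.
- Let $\hat x=1$ and $\delta<R$. No count can wrap around before slot $R$, so $u_1$ is nondecreasing up to $\delta$. An exit from state $1$ can go unreported in at most $R'$ of the slots $1,\dots,\delta$. Hence $u_0(\delta)\le\theta(qR+R')u_1(\delta)$.
- Let $\hat x=1$ and $\delta\ge R$. The paths with a single, unreported transition give $u_0(\delta)\ge\theta R'$. The path without transitions has weight at most $q$, so $u_1(\delta)\le q+y\,u_0(\delta)$.

Consequently $\varepsilon\le y+\max\{\theta R',\,q/(\theta R')\}$. Since $\theta R'\to\sqrt G$ and $\limsup_m y=O(G^{3/4})$, the claim follows. ∎

We now construct a policy under which the decision never reverses. Fix an integer $K\ge2$, put $w=\lceil\sqrt m\,\rceil$ and $T=\lceil1/\alpha\rceil$, and take $m$ so large that $Kw\le T$. Starting with the slot of each source transition, the node divides time into frames of lengths
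$$(w_1,w_2,\dots)=(\underbrace{w,\dots,w}_{K},\ T,\ T,\ 2T,\ 2T,\ 4T,\ 4T,\dots).$$
Under the *backoff policy*, it sends one packet per frame, in a slot chosen uniformly and independently. A new transition aborts the current frame and restarts the sequence.

We call *timer* the number of slots since the last transition, equal to $0$ in the transition slot. Let $t_l=w_1+\dots+w_l$, with $t_0=0$. Then $\ell(n)=\max\{l:t_l\le n\}$ frames are completed in a run of $n$ slots. The key property of this schedule is that splitting a run in two is costly, even after summing over all splitting points.

**Lemma 2.** *Let $z\in[1/4,1/2]$ and $s(n)=z^{\ell(n)}$. There is $\Gamma=6z^{K-2}+o(1)$ such that, for all $n,j\ge1$,*
$$\theta^j\sum_{\substack{n_0+\dots+n_j=n\\ n_i\ge1}}s(n_0)\cdots s(n_j)\le\Gamma^j s(n).\tag{4}$$

*Proof.* By induction it suffices to treat $j=1$. If $n<2t_K$, then $s(n)\ge4^{-K}$, while the left side is at most $2\theta t_K=o(1)$.

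Let $n\ge2t_K$. Since $s$ is nonincreasing, the left side is at most $2\theta\,s(\lceil n/2\rceil)\sum_{u\ge1}s(u)$. For $l\ge K$ we have $t_{l+2}=2t_l+2T-t_K\ge2t_l$. At most two of the $t_l$ therefore lie in $(n/2,n]$, so $s(\lceil n/2\rceil)\le z^{-2}s(n)$. Finally,
$$\sum_{u\ge1}s(u)\le t_K+z^KT\,\frac{1+z}{1-2z^2}\le t_K+3z^KT,$$
with $\theta t_K\to0$ and $\theta T\to1$. ∎

For symmetric sources with $G\le1/20$, we choose $K=\lfloor(\ln2)/G\rfloor-1\ge12$. At timer value $k$, the node transmits with probability $a_k=1/w_{\ell(k)+1}$, which is nonincreasing in $k$. Hence $\bar\lambda=\alpha N$, where
$$N=\sum_{k\ge0}(1-\alpha)^ka_k,\qquad K-o(1)\le N\le K+\frac1{\alpha T}\le K+1.$$
Thus $\ln2-2G-o(1)\le m\bar\lambda\le\ln2$. Since $e^{-m\bar\lambda}\le p_s\le e^{-(m-1)\bar\lambda}$ whenever $m\bar\lambda\le1$, we get $1/4\le q\le1/2$ for large $m$.

To handle arbitrarily long silences on the exact channel, we need a multiplicative bound on the interference. For an interval $F$, let $\bar J_F$ be the fraction of its slots that are occupied.

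**Lemma 3.** *With these parameters, let $\kappa=G(K+1)^2$. For all large $m$, on either channel, any disjoint intervals $F_1,\dots,F_r$ of length at least $w$ satisfy*
$$\mathbb E\prod_{i=1}^r\bar J_{F_i}\le q^r\exp\Big(\frac{\kappa}{q^2}\sum_{i=1}^r\frac1{|F_i|}\Big),\qquad \operatorname{Var}\bar J_{F_i}\le\frac{\kappa+1}{|F_i|}.\tag{5}$$

*Proof.* The decoupled case is immediate. On the exact channel, condition on the sources of the interferers, and let $k_n^j$ be the timer of node $j$. Slot $n$ is then occupied with probability $q_n=1-\prod_j(1-a_{k_n^j})$, and $\mathbb Eq_n=q$.

Each frame of an interferer is a ball that falls, independently of the others, into one slot or into none. Occupancy numbers of independent, not necessarily identically distributed balls are negatively associated [15]. In particular, all slots of a finite set are occupied with conditional probability at most the product of their $q_n$. Expand the product in (5) and use $x\le qe^{(x-q)/q}$ for the average of $q_n$ over each interval. This gives
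$$\mathbb E\prod_i\bar J_{F_i}\le q^r\,\mathbb Ee^{\Phi},\qquad\Phi=\sum_nc_n(q_n-q),$$
where $c_n=1/(q|F_i|)$ on $F_i$ and $c_n=0$ elsewhere.

The indicators $B_u^j$ of a transition of node $j$ in slot $u$ are i.i.d. Bernoulli$(\alpha)$. Reveal them one by one, in order of time. Their remote past is trivial, so the bounded, centered variable $\Phi$ is the sum of its martingale increments. These have the form $(B_u^j-\alpha)D_u^j$, with $D_u^j$ determined by the earlier indicators.

Changing $B_u^j$ affects $q_n$ only if $n\ge u$ and node $j$ has no transition in $(u,n]$. The change is then at most $a_{n-u}$, because $a_k$ is nonincreasing. Hence
$$|D_u^j|\le d_u:=\sum_{k\ge0}c_{u+k}(1-\alpha)^ka_k\le\frac{N}{qw}\le1 .$$
From $e^x\le1+x+x^2$ on $[-1,1]$, each increment has conditional exponential moment at most $e^{\alpha d_u^2}$. Young's convolution inequality gives $\sum_ud_u^2\le N^2\sum_nc_n^2$. Therefore
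$$\ln\mathbb Ee^\Phi\le m\alpha\sum_ud_u^2\le\kappa\sum_nc_n^2,$$
which is the first bound.

For the second, take $c_n=1/|F|$ on a single interval $F$. Orthogonality of the increments shows that the conditional mean of $\bar J_F$ has variance at most $m\alpha\sum_ud_u^2\le\kappa/|F|$. Its conditional variance is at most $1/|F|$, since the conditional covariances of distinct $J_n$ are nonpositive. ∎

**Proposition 4.** *Let $\eta=1$ and $G\le1/20$. On either channel and for all large $m$, the backoff policy satisfies*
$$\sup_{\delta,\hat x}\ \mathsf P(X_n\ne\hat x\mid\Delta_n=\delta,\hat X_n=\hat x)\le400\,\psi(G).$$

*Proof.* Fix $\delta\ge1$. Condition on $X_0=\hat x$, on $V_0=1$, and on the timer value $k$ in slot $0$. This slot lies in frame $l_0=\ell(k)+1$, which contains no other packet. The conditioning does not affect $J$, later transitions, or the choices in later frames.

Put $n=k+\delta+1$. Let $P_j$ be the conditional probability that $J_0=0$, and that slots $1,\dots,\delta$ contain exactly $j$ transitions and no delivery. All $o(1)$ terms below are uniform in $k$, $\delta$ and $j$. We use Lemma 2 with $z=q$.

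*Paths with transitions.* A source path with $j\ge1$ transitions has probability $(1-\alpha)^\delta\theta^j$. It splits slots $-k,\dots,\delta$ into runs of lengths $n_0,\dots,n_j$, which sum to $n$. At least $\sum_i\ell(n_i)-l_0$ complete frames lie within $1,\dots,\delta$. Given $J$, their packets are all lost with probability $\prod_F\bar J_F$.

The reciprocal lengths of these frames sum to at most $(j+1)\sigma$, where $\sigma=\sum_l1/w_l=K/w+4/T=o(1)$. Put $C=e^{\kappa\sigma/q^2}=1+o(1)$. By (5), $\mathbb E\prod_F\bar J_F\le C^{j+1}q^{-l_0}\prod_is(n_i)$. Summing over paths with (4) gives
$$P_j\le(1-\alpha)^\delta\,q^{-l_0}\,C\,(C\Gamma)^j\,s(n).\tag{6}$$

*The path without transitions.* Every packet in slots $1,\dots,\delta$ now belongs to one of the planned frames $F_l$ with $l_0<l\le\ell(n)+1$. No delivery occurs if the slots chosen in these frames are all occupied. Thus
$$P_0\ge(1-\alpha)^\delta\ \mathbb E\Big[(1-J_0)\prod_{l=l_0+1}^{\ell(n)+1}\bar J_{F_l}\Big].$$
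By (5) and Chebyshev's inequality, $\bar J_{F_l}\ge q(1-w_l^{-1/4})$ except with probability $(\kappa+1)q^{-2}w_l^{-1/2}$. The sum of $w_l^{-1/4}$ over *all* $l\ge1$ is $o(1)$. These inequalities therefore hold simultaneously with probability $1-o(1)$, and $\prod_l(1-w_l^{-1/4})=1-o(1)$. It follows that
$$P_0\ge(1-\alpha)^\delta\,(p_s-o(1))\,q^{1-l_0}\,s(n).\tag{7}$$

*Comparison.* The dependence on $k$ and $\delta$ cancels between (6) and (7). Using $q\le1/2\le p_s$ and $K\ge12$,
$$\frac{\sum_{j\ge1}P_j}{P_0}\le\frac{\Gamma}{p_sq(1-\Gamma)}+o(1)\le\frac{96\cdot2^{-K}}{1-24\cdot2^{-K}}+o(1)\le97\cdot2^{-K}+o(1).$$
Multiplying by $P_0$ and averaging over $k$ bounds the posterior probability that any transition has occurred since the last delivery. Finally, $2^{-K}\le4\psi(G)$. ∎

For asymmetric sources, a long silence favors the more persistent state. On the decoupled channel, a few extra packets sent from that state cancel this drift exactly.

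**Proposition 5.** *Fix $\eta>1$. On the decoupled channel, for all sufficiently small $G$, there are policies with $\limsup_m\varepsilon\le C_\eta\,\psi(G)$, where $C_\eta$ depends only on $\eta$.*

*Proof.* Use the same frames with $K=\lfloor(\ln2)/G-4\eta\rfloor$, and mark the last slot of each frame. In state $1$, transmit in every marked slot, and with probability $g_1$ in every other slot. In state $0$, transmit only in marked slots, with probability $g_0$. All coins are independent. Put $\gamma=(1-\alpha)/(1-\beta)$. For a trial value $p\in[1/2,3/4]$, define $g_0,g_1$ and $z$ by
$$1-pg_1=\gamma,\qquad1-pg_0=(1-p)/\gamma=z .$$
Then $0\le g_1\le2\alpha$ and $1-o(1)\le g_0\le1$.

A sojourn contains on average at least $K-o(1)$ and at most $K+\sum_{i\ge1}(1-\beta)^{iT}\le K+\eta$ marked slots. Since $m\alpha\le\eta G$,
$$KG-o(1)\le m\bar\lambda\le(K+3\eta)G\le\ln2-\eta G .$$
For small $G$ and large $m$, the continuous map $p\mapsto(1-\bar\lambda)^{m-1}$ thus sends $[1/2,3/4]$ into $[e^{\eta G}/2,3/4]$. Choose a fixed point. Then $p=p_s$, and $z\in[1/4,1/2]$ for large $m$.

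In either state, the probability of staying and delivering nothing is now $1-\alpha$ in an unmarked slot and $(1-\alpha)z$ in a marked one. A transition slot is unmarked and contributes at most $\alpha$. Condition on a delivery at timer value $k$, and let $P_j$ be the probability of $j$ transitions and no delivery in the next $\delta$ slots. With $n=k+\delta+1$, we have $P_0=(1-\alpha)^\delta s(n)/s(k+1)$, and (4) gives $P_j\le\Gamma^jP_0$. Hence $\varepsilon\le\Gamma/(1-\Gamma)$, where $\Gamma\le24\cdot2^{4\eta+1}\psi(G)+o(1)$. ∎

## IV. Results and Discussion

We start with symmetric sources, for which Propositions 1–4 combine as follows.

**Theorem.** *Let $\eta=1$, and take the infimum of the peak error over each class of policies below. All its limit points as $m\to\infty$ satisfy:*

| Policies | Channel | Range | Peak error | Peak uncertainty (bit) |
|---|---|---|---|---|
| One-step | decoupled | any $G$ | $1/2$ | $1$ |
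| Irreducible finite-state | decoupled | $G\to0$ | $\sqrt G+O(G^{3/4})$ | $\sim\frac12\sqrt G\log_2\frac1G$ |
| All | decoupled or exact | $G\le1/20$ | in $[\psi(G)/2,\ 400\,\psi(G)]$ | $\Theta(\psi(G)/G)$ |

A one-step policy with $\lambda_{00}=\lambda_{11}$ and $\lambda_{01}=\lambda_{10}$ has i.i.d. transmissions, so the two channels coincide for it. The first row therefore also holds on the exact channel for the random, reactive and balanced strategies reported in [1] for symmetric sources.

As an example, take $G=0.02$ and $m\to\infty$. By (3), every finite-state policy on the decoupled channel has peak error above $0.11$, about half a bit of uncertainty. The backoff policy has peak error below $1.5\cdot10^{-8}$.

The gain carries over to the average metric of [1]. Under the reactive strategy, the held value is the MAP decision, and it is wrong when an odd number of consecutive notifications has been lost. This has probability $q/(1+q)$, with $q\to1-e^{-G}$, or about $0.019$ in the example. Since $H_b(x)\ge2x$ on $[0,1/2]$, the average uncertainty is at least twice this value. At low load, the *worst* uncertainty under backoff is thus exponentially smaller than the *average* uncertainty under the reactive strategy.

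The two parts of the schedule have different roles. The $K$ short frames make a hidden transition unlikely. They impose only a fixed price, however, while the number of slots in which a transition can hide grows with the age. With the growing frames, a transition in the middle of a long silence replaces one long schedule by two, and roughly doubles the number of packets that must have been lost. Only transitions near the ends of the silence retain appreciable weight, and their total weight stays bounded.

For a fixed $\eta>1$ on the decoupled channel, Propositions 2 and 5 give the same separation in the many-node limit. One-step policies cannot bring the peak uncertainty below $H_b(\pi_0)$. Finite-state policies have peak error at least of order $\sqrt G$, whereas an unbounded timer attains $O(\psi(G))$. We do not show that these last two bounds are tight, and the construction needs exact knowledge of $\alpha$, $\beta$ and $m$.

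The scope of Lemma 1 should also be kept in mind. It relies on irreducibility and on the decoupled channel, and it does not locate the peak, which may occur at a very rare age. We make no claim that the square-root law holds on the exact channel, and we have not optimized the constants or the convergence in $m$.

## V. Conclusions

We studied the worst-case uncertainty of a receiver that holds the last update from each of many Markov sources. For symmetric sources at low load under the i.i.d. interference approximation, the optimal peak error is $1/2$ for one-step policies, asymptotically $\sqrt G$ for irreducible finite-state policies, and of order $e^{-(\ln2)^2/G}$ for general stationary policies. The last result also holds on the exact collision channel. It is attained by a backoff schedule under which the held value is the MAP estimate at every age, with no change to the receiver and no feedback.
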